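\documentclass[12pt]{article}
\usepackage{mathtools,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\pr}{\mathbb{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\ind}{\mathbb{I}}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\err}{err}
\def\calG{\mathcal{G}}
\def\calQ{\mathcal{Q}}
\def\calZ{\mathcal{Z}}
\def\calP{\mathcal{P}}
\def\Rad{\mathfrak{R}}

\title{When Can Instruments Correct Reinforcement Bias?\\ A Zero--Half--One Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
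Instrumental variables (IVs) have been proposed as the remedy for reinforcement learning from biased rewards. We determine what valid instruments can achieve when past outcomes feed back arbitrarily into future data. Every bounded class of first-stage functions has a critical first-stage $R^2$, and this value is $0$, $1/2$ or $1$. Above it, the optimal Q-function can be estimated consistently, in nonparametric models and for every discount factor. Below it, environments with opposite optimal policies can generate exactly the same data. The critical value is zero if and only if the class is online learnable, and only then can identification-robust inference be guaranteed to be informative. A logit first stage has critical value $0$ if its coefficients are bounded. With free coefficients, the value is $1/2$ for one covariate and $1$ for two. In the middle regime recursively fitted instruments fail, yet for a single running variable we construct an estimator with a nearly parametric rate.

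\medskip
\noindent\textbf{Keywords:} Reinforcement Bias, Instrumental Variable, Feedback, Weak Identification, Online Learning, Markov Decision Process

\medskip
\noindent\textbf{JEL Codes:} C14, C26, C36
\end{abstract}

\section{Introduction}\label{sec:intro}

A firm that lets an algorithm set its prices or incentives works with data that its own earlier analyses helped to create. If the recorded reward is a biased measure of what the firm values, the errors in one round of estimation shape the next round of data. \citet{LLWZ} call the result \emph{reinforcement bias} (R-bias) and ask how it can be removed. Their answer is to combine reinforcement learning (RL) with instrumental variables (IVs). They prove that this works when the first stage is linear, the data are geometrically ergodic, and the updates satisfy a contraction condition.

It is natural to ask whether a valid and relevant instrument would suffice without these side conditions. Useful first stages are often nonlinear. In the application of \citet{LLWZ}, firms repurchase shares when earnings fall just short of a target. Elsewhere such a cutoff must be located from the data \citep{PorterYu}, or the first stage is left to a tree or a neural network. Moreover, a firm that is still learning need not produce ergodic data, since it keeps moving its targets in response to what has happened.

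Feedback can then act on the first stage itself. A target that is lowered after one kind of shock and raised after another, in shrinking steps, ends up separating the two kinds. In hindsight the resulting cutoff looks like a natural experiment, although it only records the confounder. This paper determines when any method can tell such a cutoff from a real one. The answer depends on the class of first stages that the analyst is prepared to consider, and there are only three possibilities.

\subsection{Main Contributions}

First, we prove a zero--half--one law (Theorem~\ref{thm:law}). Every bounded class $\calG$ of first-stage functions has a critical strength $\rho^*(\calG)\in\{0,\frac12,1\}$. If the first-stage $R^2$ exceeds $\rho^*(\calG)$, the optimal Q-function can be learned. This requires no mixing, no restriction on policy improvement or on the discount factor, and no linear model for the Q-function. Below $\rho^*(\calG)$, even the sign of a single reward coefficient cannot be learned. The critical strength is zero exactly when $\calG$ is online learnable.

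Second, we characterize when identification-robust inference on optimal policies is informative (Theorem~\ref{thm:inference}). It can be guaranteed only in the first of the three regimes. For every class and every sample size $T$, we also find the first-stage covariance needed for such inference on a scalar coefficient. It equals the sequential Rademacher complexity of the class, up to an additive term of order $\sqrt T$.

Third, we show that all three regimes occur among textbook specifications (Corollary~\ref{cor:examples}). The middle regime includes cutoffs and monotone functions of one running variable. There the uniform law of large numbers fails, and every instrument fitted on past data can be irrelevant. We nevertheless give an explicit estimator with error of order $\sqrt{\ln T/T}$ once $R^2$ exceeds one half (Theorem~\ref{thm:screen}).

The main technical step is to rule out critical values between $1/2$ and $1$. We show that any ambiguity between two first stages that each explain more than half of the variation can be amplified into an ambiguity between two that explain nearly all of it.

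\subsection{Related Works}

Our starting point is \citet{LLWZ}; \citet{LLZ} study a related bias in contextual bandits. IV methods for Markov decision processes (MDPs) are also developed by \citet{BradtkeBarto}, \citet{ChenQi} and \citet{Liao}, and \citet{Oprescu} study adaptive experiments with noncompliance. These papers give conditions under which particular procedures succeed. We ask when any procedure can.

A second literature lets the data choose the instrument \citep{Belloni,Dikkala,Yu}, including for policy learning \citep{LinSyrgkanis}. It works with independent observations. \citet{MikushevaSun} find the strength required of many linear instruments in that setting. For time series, \citet{Mikusheva} proposes fitting instruments on past data only, and \citet{MikushevaSolvsten} show that feedback can make least squares with many controls inconsistent. To our knowledge, the strength required under feedback has not been determined for general first-stage classes.

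The closest mathematical work is \citet{RST}, who prove that a class obeys a uniform martingale law of large numbers if and only if it is online learnable; see also \citet{Alon}. The positive part of our first regime is an application of that theory. However, the failure of a uniform law only discredits the estimators that rely on it. It does not show that the parameter is lost, and our middle regime shows that it need not be. What is new here is the impossibility results for all procedures, the middle regime, and the absence of any fourth regime.

We borrow several tools. Bisection against cutoffs is classical in online learning and is used against sampling by \citet{BenEliezerYogev}. The extraction of threshold patterns from shattered trees goes back to Shelah \citep[see][]{Hodges}, with real-valued versions in \citet{Jung} and \citet{DaskalakisGolowich}. Estimation by pairwise tests follows \citet{LeCam} and \citet{Birge}. Our amplification argument uses the description of the Gibbs sampler by alternating projections \citep{Diaconis} and is motivated by the common information of \citet{GacsKorner}.

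Section~\ref{sec:setup} sets up the problem and gives an example. Section~\ref{sec:procedures} describes two procedures, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendices.

\section{Reinforcement Bias in the First Stage}\label{sec:setup}

\subsection{Problem Setup}

In each period $t=1,\ldots,T$, the analyst observes an instrument $Z_t\in\calZ$ and then a transition $W_t=(S_t,A_t,R_t,S_t')$ of an MDP with discount factor $\gamma\in[0,1)$. The observed reward is $R_t=r(S_t,A_t)+\epsilon_t$, where the error may be correlated with the state and the action. Let $H_t=(Z_1,W_1,\ldots,Z_{t-1},W_{t-1},Z_t)$. We take $\calZ$ to be countable, for example a set of rational vectors, to avoid questions of measurability.

A \emph{model} specifies the state and action spaces, $\gamma$, a bounded range for $R_t$, and a set $\calQ$ of bounded candidate Q-functions that is totally bounded in the supremum norm. Examples are linear Q-functions with bounded features and coefficients, and H\"older balls on a compact domain. The Bellman residual of a candidate is
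\[
e_t(Q)=R_t+\gamma\sup_a Q(S_t',a)-Q(S_t,A_t).
\]
An \emph{environment} is a law of the data together with a function $Q^*\in\calQ$ satisfying the following condition.

\begin{assumption}[Validity]\label{as:valid}
$\E[e_t(Q^*)\mid H_t]=0$ for every $t$.
\end{assumption}

The optimal Q-function satisfies Assumption~\ref{as:valid} if $\E[\epsilon_t\mid H_t]=0$ and $S_t'$ follows the transition kernel given $(H_t,S_t,A_t)$.\footnote{On a single trajectory $S_t'=S_{t+1}$, so $H_t$ contains $S_t$. To allow an endogenous state, record every second transition.} Nothing else is assumed about the dynamics. The behavior policy and the instruments may respond to the entire past in ways unknown to the analyst.

Let $\calG$ be any nonempty class of functions $g:\calZ\to[-1,1]$. For $v\in(0,1]$, the fitted first stages are
\[
\calG_v=\{c_0+c_1g:\ g\in\calG,\ |c_0|,|c_1|\le 1/v\}.
\]
For $\rho\in[0,1)$, we say that $f$ \emph{$(\rho,v)$-fits} a sequence $X_1,\ldots,X_T$ if
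\begin{equation}\label{eq:fit}
\frac1T\sum_{t=1}^T\bigl(X_t-f(Z_t)\bigr)^2\le\frac{1-\rho}{T}\sum_{t=1}^TX_t^2-v .
\end{equation}
In words, the uncentered first-stage $R^2$ exceeds $\rho$ with a margin. The endogenous regressor that separates $Q$ from $Q^*$ is $e_t(Q)-e_t(Q^*)$, which leads to the next condition.

\begin{assumption}[Relevance at $(\rho,v,\delta)$]\label{as:relevant}
Along a sequence of environments indexed by $T$,
\[
\inf_{Q\in\calQ:\ \|Q-Q^*\|_\infty>\delta}\ \sup_{f\in\calG_v}\ \pr\bigl(f\text{ $(\rho,v)$-fits }e(Q)-e(Q^*)\bigr)\to1 .
\]
\end{assumption}

The supremum is outside the probability. Thus $f$ is an unknown but fixed feature of the environment, as in the usual population notion of relevance. It need not be the true conditional mean.

\begin{definition}\label{def:correctable}
R-bias is \emph{correctable at strength $\rho$} if, for every model and all $v\in(0,1]$ and $\delta>0$, there are estimators $\widehat Q_T$ with $\pr(\|\widehat Q_T-Q^*\|_\infty>2\delta)\to0$ along every sequence of environments satisfying Assumption~\ref{as:relevant}.
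\end{definition}

A policy that is greedy for such an estimator loses at most $4\delta/(1-\gamma)$, with probability tending to one \citep{SinghYee}. A change of units only rescales $v$ and $\delta$, so in general models we take $|e_t(Q)|\le1$.

Our negative results already hold in the \emph{scalar model}. It has one state and $r(a)=\theta a$, with $A_t,R_t,\theta\in[-1,1]$. Here $Q_\theta(a)=\theta a+\gamma|\theta|/(1-\gamma)$ and $e_t(Q_\theta)=R_t-\theta A_t$. The optimal action is $\sgn(\theta)$, and relevance means that some $f$ fits the actions.

\subsection{An Illustrative Example}\label{sec:example}

A platform tunes two targets $Z_t=(Z_{t1},Z_{t2})$ by trial and error. In each period its workers give one response per target, $s_t,s_t'\in\{-1,1\}$. The pairs $(s_t,s_t')$ are i.i.d., each response is a fair sign, and the two differ with probability $p\in(0,\frac12]$. The action, the observed reward and the adjustment rule are
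\[
A_t=\frac{s_t+s_t'}2,\qquad R_t=\frac{s_t-s_t'}2,\qquad Z_{t+1}=Z_t-2^{-t}(s_t,s_t'),\qquad Z_1=0 .
\]
Let $(\tau,\tau')=Z_{T+1}$. Each step is longer than all later steps combined, so
\[
s_t=\sgn(Z_{t1}-\tau)\quad\text{and}\quad s_t'=\sgn(Z_{t2}-\tau')\qquad\text{for all }t\le T .
\]

Condition on $\tau$. We obtain an environment in which the first response is governed by a fixed cutoff and the second is a noisy copy of it. In this environment $\E[A_t\mid H_t]=(1-p)s_t$ and $\E[R_t\mid H_t]=ps_t$. Hence Assumption~\ref{as:valid} holds with $\theta=p/(1-p)$. The first stage $(1-p)\sgn(z_1-\tau)$ is correctly specified, and its $R^2$ converges to $1-p$.

Now condition on $\tau'$ instead. The same statements hold for the second cutoff, but with $\theta=-p/(1-p)$. In each account one cutoff is real and the other was manufactured by the adjustment rule. Both accounts describe the same distribution of the data, and they recommend opposite actions. We give this situation a name.

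\begin{definition}\label{def:twin}
Let $\theta,v\in(0,1]$. A \emph{$(\theta,v)$-twin} is a joint law of data from the scalar model and two finitely supported random functions $f,f'\in\calG_v$ such that Assumption~\ref{as:valid} holds with coefficient $\theta$ conditionally on $f$, and with coefficient $-\theta$ conditionally on $f'$. The class $\calG$ \emph{has twins at strength $\rho$} if, for some fixed $\theta$ and $v$, there are $(\theta,v)$-twins of every length $T$ in which both $f$ and $f'$ $(\rho,v)$-fit the actions with probability tending to one.
\end{definition}

In a twin the data are worthless for choosing a policy. Averaged over the two accounts, every decision rule loses $\theta/(1-\gamma)$, as does a coin toss.

\section{Two IV Procedures}\label{sec:procedures}

\subsection{Recursive IV}\label{sec:recursive}

One protection against manufactured cutoffs is to fit the instrument on past data only. Its cost is measured by the sequential Rademacher complexity
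\[
\Rad_T=\sup_{z}\ \E\sup_{g\in\calG}\sum_{t=1}^T\sigma_t\,g\bigl(z_t(\sigma_1,\ldots,\sigma_{t-1})\bigr).
\]
The $\sigma_t$ are independent fair signs, and the first supremum is over trees, that is, sequences of maps $z_t:\{-1,1\}^{t-1}\to\calZ$. The class $\calG$ is \emph{online learnable} if $\Rad_T/T\to0$. By Lemma~\ref{lem:forecast}, there are forecasts $w_t=w_t(Z_1,x_1,\ldots,x_{t-1},Z_t)\in[-1,1]$ such that
\begin{equation}\label{eq:regret}
\sup_{g\in\calG}\sum_t g(Z_t)x_t\le\Rad_T+\sum_t w_tx_t\qquad\text{for all }Z_t\in\calZ,\ x_t\in[-1,1].
\end{equation}

In the scalar model, let $w^+$ and $w^-$ be the forecasts for $x=A$ and $x=-A$. Using them as instruments gives the interval
\[
\mathcal I_T=\Bigl\{\theta:\ \Bigl|\sum_tw_t^{\pm}(R_t-\theta A_t)\Bigr|\le2\sqrt{2T\ln(4/\alpha)}\ \text{ for both signs}\Bigr\}.
\]
In a general model, define
\[
D_T(Q)=\sup_{g\in\calG\cup\{1\}}\Bigl|\frac1T\sum_tg(Z_t)e_t(Q)\Bigr|,\qquad
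\mathcal C_T=\Bigl\{Q\in\calQ:\ D_T(Q)\le\frac{\Rad_T+\sqrt{2T\ln(4/\alpha)}}{T}\Bigr\}.
\]

\subsection{Screened IV}\label{sec:screened}

The second procedure fits the first stage in hindsight and then checks whether it behaves like an instrument. Consider the scalar model with $\calZ\subset\mathbb R$. A \emph{$k$-step function} is a partition of $\mathbb R$ into at most $k$ intervals, called pieces, with a constant value on each.

Given a set $I\subset\{1,\ldots,T\}$, the \emph{bracket} of period $t$ is the pair
\[
\Bigl(\max\{Z_s:s\in I,\ s\le t,\ Z_s\le Z_t\},\ \ \min\{Z_s:s\in I,\ s\le t,\ Z_s\ge Z_t\}\Bigr),
\]
with $\max\emptyset=-\infty$ and $\min\emptyset=\infty$. Two periods are in the same \emph{cell} of $(I,f)$ if they have the same bracket and their instruments lie in the same piece of $f$. Let $\Lambda=128k\ln(T+1)+16\ln(1/\alpha)$. The procedure has two steps.
\begin{enumerate}[label=(\roman*),noitemsep]
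\item A pair $(\theta,f)$, where $f$ is a $k$-step function, \emph{passes} if
\[
\sum_{\text{cells }C}\frac1{|C|}\Bigl(\sum_{t\in C}(R_t-\theta A_t)\Bigr)^2\le\Lambda
\]
for every $I$ with $|I|\le2k$ for which $(I,f)$ has at most $12k$ cells.
\item Let $(\widehat\theta,\widehat f)$ minimize $\sum_t(A_t-f(Z_t))^2$ among the pairs that pass. If none passes, set $\widehat\theta=0$.
\end{enumerate}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{The Zero--Half--One Law}

\begin{theorem}\label{thm:law}
For every class $\calG$ there is $\rho^*(\calG)\in\{0,\frac12,1\}$ such that the following hold for all $\rho\in[0,1)$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item If $\rho\ge\rho^*(\calG)$, then R-bias is correctable at strength $\rho$.
\item If $\rho<\rho^*(\calG)$, then $\calG$ has twins at strength $\rho$, and R-bias is not correctable at strength $\rho$.
\end{enumerate}
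Moreover, $\rho^*(\calG)=0$ if and only if $\calG$ is online learnable.
\end{theorem}

Part (i) covers every model, while part (ii) needs only one state and two candidates. The critical strength is therefore a property of the first stage alone. Values above zero are due to feedback. With i.i.d.\ data, $D_T(Q^*)\to0$ for every uniform Glivenko--Cantelli class, and the argument of Appendix~\ref{app:zero} then works at strength zero.

The number $1/2$ has a simple source. If $\calG$ is not online learnable, feedback can run two searches in alternate periods and manufacture two first stages that each explain almost half of the variation. To go beyond one half, the two must explain some of the same variation while still disagreeing about the coefficient.

The proof shows that any such overlap can be concentrated. Suppose that no test separates two candidates at strength $1/2$. Minimax duality yields a joint law of the data and two rival first stages. We run a Gibbs sampler on this pair, redrawing each in turn given the other. Validity forces the sampler to forget the endogenous regressor. As both first stages explain more than half of that regressor, a run of bounded length must change both of their fitted values with positive probability. We attach such runs to a sparse set of periods, so that they reveal little information, and keep only the periods in which one chosen change occurs. A telescoping sum along the run then defines new rewards that are exactly valid under both accounts.

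\begin{remark}
The negative results use data that do not mix, so they are consistent with the theorems of \citet{LLWZ}. They also use instruments recorded to increasing precision, and on a finite grid every class is online learnable. Two statements retain their content in that case. Theorem~\ref{thm:inference} gives bounds for each $T$. And the constants in the amplification (Proposition~\ref{prop:amplify}) do not depend on $\calG$: if $T$ periods cannot separate two candidates at strength $1/2$, there are twins at strength $0.99$ whose length is a fixed fraction of $T$.
\end{remark}

\subsection{Inference on Optimal Policies}

Call a confidence set \emph{robust} if it has coverage at least $1-\alpha$ in every environment, whether or not the instruments are relevant.

\begin{theorem}\label{thm:inference}
Let $\calG$ be any class and $\alpha\in(0,1)$.
\begin{enumerate}[label=(\roman*),noitemsep]
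\item In every model, $\mathcal C_T$ is robust. If $\calG$ is online learnable and Assumption~\ref{as:relevant} holds at $(0,v,\delta)$, then with probability tending to one every member of $\mathcal C_T$ is within $2\delta$ of $Q^*$.
\item In the scalar model, $\mathcal I_T$ is robust. Whenever $\sup_g|\sum_tg(Z_t)A_t|\ge\kappa>\Rad_T$, its length is at most $4\sqrt{2T\ln(4/\alpha)}/(\kappa-\Rad_T)$.
\item For every $T$ there is a finite mixture of scalar environments with coefficient zero, each carrying a fixed $g\in\calG$, under which
\[
\pr\Bigl(\sum_tg(Z_t)A_t\ge\Rad_T-x\sqrt T\Bigr)\ge1-\frac3x\qquad\text{for all }x>0,
\]
yet every robust confidence set contains any given $\theta\in[-1,1]$ with probability at least $1-\alpha$.
\item If $\calG$ is not online learnable and $\rho<1$, there is $v>0$ such that, for all large $T$, the last conclusion of (iii) holds for a finite mixture of environments with coefficient zero, in each of which a fixed $f\in\calG_v$ surely $(\rho,v)$-fits the actions.
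\end{enumerate}
\end{theorem}

The policies that are greedy for some member of $\mathcal C_T$ form a confidence set for the optimal policy. A bounded linear first stage is online learnable. Thus, for bounded data satisfying Assumption~\ref{as:valid}, part (i) provides inference in the linear setting of \citet{LLWZ} without their ergodicity and contraction conditions. Parts (ii) and (iii) say that $\Rad_T$ is, up to order $\sqrt T$, the amount of first-stage covariance that feedback can manufacture.

\subsection{Applying the Law to Common First Stages}

\begin{theorem}\label{thm:screen}
Consider any scalar environment with $\calZ\subset\mathbb R$ and coefficient $\theta$. For every fixed $k$-step function $f$ and every $v>0$, the screened IV estimator satisfies
\[
\pr\Bigl(f\text{ $(\tfrac12,v)$-fits the actions and }|\widehat\theta-\theta|>\sqrt{2\Lambda/(vT)}\Bigr)\le\alpha .
\]
\end{theorem}

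\begin{corollary}\label{cor:examples}
Let $\calZ$ be the set of rational points of $[-1,1]^d$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item If $\calG$ is totally bounded in the supremum norm, then $\rho^*(\calG)=0$.
\item If $d=1$, the members of $\calG$ have uniformly bounded variation, and every cutoff $\ind\{z>\tau\}$ is a pointwise limit of members of $\calG$, then $\rho^*(\calG)=\frac12$.
\item If $d\ge2$ and all cutoffs $\ind\{z_1>\tau\}$ and $\ind\{z_2>\tau\}$ are pointwise limits of members of $\calG$, then $\rho^*(\calG)=1$.
\end{enumerate}
\end{corollary}

Logit and probit first stages fall under (i) if their coefficients are confined to a bounded set. With free coefficients they fall under (ii) for one covariate and under (iii) for two or more. Regression trees and neural networks with unrestricted weights in two or more inputs also fall under (iii). In case (ii), Theorems~\ref{thm:inference} and~\ref{thm:screen} separate estimation from inference. A strong instrument permits nearly parametric estimation, but the data cannot certify that the instrument is strong.

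\section{Conclusion}\label{sec:conclusion}

Validity and relevance do not by themselves remove R-bias. Depending on the first-stage class, any positive $R^2$ suffices, an $R^2$ above one half is needed, or no $R^2$ short of one suffices. An analyst who cannot restrict the feedback, and who wants inference that is robust to weak instruments, must use an online learnable first stage.

Two questions remain open. We do not have a combinatorial dimension that separates the critical values $1/2$ and $1$. And beyond one running variable, our estimator for the middle regime comes from a minimax argument and has no explicit rate.

\appendix
\numberwithin{equation}{section}
\bigskip
\begin{center}\LARGE\textbf{Appendices}\end{center}

\section{Technical Lemmas}

Lemma~\ref{lem:forecast} is the relaxation method of \citet{RSS}, and its use for tail bounds follows \citet{RS}. Lemma~\ref{lem:ladder} is a version of the threshold lemmas cited in Section~\ref{sec:intro}. We include both proofs for completeness.

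\begin{lemma}\label{lem:forecast}
There are forecasts $w_t\in[-1,1]$ satisfying \eqref{eq:regret}.
\end{lemma}

\begin{proof}
Let
\[
\Phi_t=\sup_z\E\sup_{g}\Bigl[\sum_{s\le t}g(Z_s)x_s+\sum_{s>t}\sigma_s\,g\bigl(z_s(\sigma_{t+1},\ldots,\sigma_{s-1})\bigr)\Bigr].
\]
Then $\Phi_0=\Rad_T$, and $\Phi_T$ is the left side of \eqref{eq:regret}. As a function of $x_t$, $\Phi_t$ is convex and $1$-Lipschitz. Joining two trees under the root $Z_t$ shows that $\frac12(\Phi_t(1)+\Phi_t(-1))\le\Phi_{t-1}$. With $w_t=\frac12(\Phi_t(1)-\Phi_t(-1))$, convexity gives $\Phi_t\le\Phi_{t-1}+w_tx_t$. Sum over $t$.
\end{proof}

\begin{lemma}\label{lem:ladder}
If $\calG$ is not online learnable, there is $\beta\in(0,1]$ with the following property. For all $m$ and $\eta>0$ there are $g_1,\ldots,g_m\in\calG$, $z_1,\ldots,z_m\in\calZ$ and $a_0,a_1\in[-1,1]$ with $|a_1-a_0|\ge\beta$ such that
\[
|g_i(z_j)-a_1|\le\eta\ \text{ for }j>i,\qquad|g_i(z_j)-a_0|\le\eta\ \text{ for }j<i .
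\]
\end{lemma}

\begin{proof}
\citet{RST} show that $\Rad_T/T\to0$ if and only if the sequential fat-shattering dimension of $\calG$ is finite at every scale. So for some $\beta>0$ there are \emph{shattered} complete binary trees of every depth. In such a tree each internal node carries a point $z$ and a level $y$. Each leaf carries some $g\in\calG$, with $g(z)\ge y+2\beta$ at the ancestors where its path turns right and $g(z)\le y-2\beta$ where it turns left.

We use the following fact \citep{Hodges,Jung}. If the internal nodes of a tree of depth $k\ell$ receive $k$ colors, some color contains an embedded complete tree of depth $\ell$, with left and right descendants preserved. An embedded subtree of a shattered tree is again shattered.

We claim that, for each $n$, a deep enough shattered tree contains leaf functions $g_1,\ldots,g_n$ and node points $z_1,\ldots,z_n$ with $|g_i(z_j)-g_j(z_i)|\ge\beta$ for $i<j$. Partition $[-1,1]$ into intervals of length at most $2\beta$. Take any leaf function as $g_1$, and color each node by the interval containing $g_1(z)$. Pass to a deep subtree of one color $J$, and let its root carry $(z_1,y)$. The interval $J$ is at distance at least $\beta$ from one of the half-lines $[y+2\beta,\infty)$ and $(-\infty,y-2\beta]$. Continue by induction in the subtree on that side. For $j>1$ we then have $g_1(z_j)\in J$, while $g_j(z_1)$ lies in that half-line. This proves the claim.

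Finally, color each pair $i<j$ by the square of an $\eta$-grid containing $(g_i(z_j),g_j(z_i))$. For large $n$, Ramsey's theorem gives $\max(m,2)$ indices whose pairs share a color. Take $(a_1,a_0)$ to be the value at one of these pairs.
\end{proof}

Lemma~\ref{lem:ladder} allows a \emph{search} driven by bits $b_1,\ldots,b_n\in\{0,1\}$ on any block of $2^{n+1}-1$ consecutive indices. At step $l$, present the point $z_j$ at the middle of the current block. Then keep the indices below $j$ if $b_l=1$, and those above $j$ if $b_l=0$. One index $i$ remains at the end, and $g_i$ is within $\eta$ of $a_{b_l}$ at the point presented in step $l$.

\begin{lemma}\label{lem:half}
Let $M$ be a self-adjoint operator with $0\le M\le \mathrm{Id}$ on a real Hilbert space. If $\|X-F\|^2$ and $\|X-F'\|^2$ are both at most $\frac12\|X\|^2-v$, then
\[
2\langle F,(\mathrm{Id}-M)F'\rangle\ge2v-\langle X,MX\rangle .
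\]
\end{lemma}

\begin{proof}
Let $\mathcal E(Y)=\langle Y,(\mathrm{Id}-M)Y\rangle$, so that $0\le\mathcal E(Y)\le\|Y\|^2$. Expanding the squares,
\[
2\langle F,(\mathrm{Id}-M)F'\rangle=\mathcal E(X-F-F')+\mathcal E(X)-\mathcal E(X-F)-\mathcal E(X-F')\ge\mathcal E(X)-\|X\|^2+2v .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:law}}

We prove four statements.
\begin{enumerate}[label=(\alph*),noitemsep]
\item If $\calG$ has twins at strength $\rho$, then R-bias is not correctable at strength $\rho$.
\item If $\calG$ is online learnable, then R-bias is correctable at strength $0$.
\item If $\calG$ is not online learnable, then it has twins at every strength $\rho<\frac12$.
\item Either R-bias is correctable at strength $\frac12$, or $\calG$ has twins at every strength $\rho<1$.
\end{enumerate}
Set $\rho^*=0$ if $\calG$ is online learnable, $\rho^*=1$ if it has twins at every strength below one, and $\rho^*=\frac12$ otherwise. By (a) and (b), the first two cases are exclusive. Correctability at one strength implies correctability at all higher strengths, so the theorem follows.

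\subsection{Proof of (a)}

Take $\calQ=\{Q_\theta,Q_{-\theta}\}$ and $\delta=\theta/4$. The candidates are $2\theta$ apart. So in a twin, any estimator is more than $2\delta$ from one of them, say $Q_\theta$, with probability at least $\frac12$. Let $\zeta_T\to0$ be a positive bound on the probability that $f$ or $f'$ fails to fit. By Markov's inequality there is a value of $f$ given which the fit fails with probability at most $\sqrt{\zeta_T}$ and the estimator errs with probability at least $\frac12-\sqrt{\zeta_T}$. The residuals of the two candidates differ by $\pm2\theta A_t$. Using $\pm2\theta f$ as first stage, these conditional laws satisfy Assumption~\ref{as:relevant} at strength $\rho$ with margin $\theta^2v/2$.

\subsection{Proof of (b)}\label{app:zero}

Apply \eqref{eq:regret} to $x=\pm e(Q^*)$. Under Assumption~\ref{as:valid}, the two sums $\sum_tw_tx_t$ and the two sums $\pm\sum_te_t(Q^*)$ are martingales with increments bounded by one. Since $\Rad_T\ge0$, Azuma's inequality gives
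\begin{equation}\label{eq:cover}
\pr\Bigl(TD_T(Q^*)>\Rad_T+\sqrt{2T\ln(4/\alpha)}\Bigr)\le\alpha .
\end{equation}
For an online learnable class, $D_T(Q^*)=o_p(1)$ along any sequence of environments.

Suppose that $f\in\calG_v$ $(0,v)$-fits $X=e(Q)-e(Q^*)$. Then $T^{-1}\sum_tf(Z_t)X_t\ge v/2$, and hence $D_T(Q)+D_T(Q^*)\ge v^2/4$. Take a finite $\zeta$-net of $\calQ$ with $\zeta=\min(\delta,v^2/32)$, and apply this bound to the net points farther than $\delta$ from $Q^*$. Since $D_T$ is $2$-Lipschitz,
\begin{equation}\label{eq:separate}
\inf_{Q:\ \|Q-Q^*\|_\infty>2\delta}D_T(Q)\ge\tfrac{3}{16}v^2-o_p(1).
\end{equation}
The net point nearest to $Q^*$ has $D_T\le v^2/16+o_p(1)$. So a minimizer of $D_T$ over the net is within $2\delta$ of $Q^*$ with probability tending to one.

\subsection{Proof of (c)}

Choose $p\in(0,1)$ with $(1-\rho)(1-p)>\frac12$, and let $b_1,\ldots,b_T$ be independent Bernoulli($p$) bits. Apply Lemma~\ref{lem:ladder} with $\eta=1/T$, and split the indices into a lower and an upper block. In odd periods, $Z_t$ comes from a search of the upper block driven by the odd bits $b_t$. In even periods, it comes from a search of the lower block driven by the even bits $1-b_t$. Let $g$ and $g'$ be the functions at which the two searches end, and put
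\[
f=\frac{g-a_0}{a_1-a_0},\qquad f'=\frac{g'-a_1}{a_0-a_1},\qquad A_t=b_t-p,\qquad R_t=(-1)^{t+1}A_t .
\]

The residual $R_t-A_t$ is zero in odd periods. In even periods it equals $-2(b_t-p)$, and $b_t$ is independent of $(f,H_t)$. So the coefficient $1$ is valid given $f$. Likewise, $-1$ is valid given $f'$.

The function $g$ is within $\eta$ of $a_0$ on the whole lower block, and $g'$ is within $\eta$ of $a_1$ on the whole upper block. Up to an error $\eta/\beta$, therefore, $f(Z_t)=b_t\ind\{t\text{ odd}\}$ and $f'(Z_t)=b_t\ind\{t\text{ even}\}$. Both mean squared first-stage residuals converge in probability to $\frac12p^2+\frac12p(1-p)=\frac p2$. The mean of $A_t^2$ converges to $p(1-p)$. By the choice of $p$, both functions $(\rho,v)$-fit with probability tending to one, for a small fixed $v\le\beta$.

\subsection{Proof of (d): Reduction to Two Candidates}

Consider data $D=(Z_t,U_t,U_t')_{t\le T}$, where $U_t$ and $U_t'$ are rational numbers in $[-1,1]$. They stand for the residuals of two candidates. Write $X_t=U_t-U_t'$, and let $\bar H_t$ be the part of $D$ up to and including $Z_t$. Let $\calP$ be the set of laws with $|\E[U_t\mid\bar H_t]|\le v/16$ for all $t$, and define $\calP'$ in the same way with $U_t'$. Let $\chi_f(D)$ be the indicator that $f$ $(\frac12,v)$-fits $X$. Define
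\[
\err_T(v)=\inf_{0\le\varphi\le1}\Bigl\{\sup_{P\in\calP,\,f\in\calG_v}\E_P[\varphi\chi_f]+\sup_{P'\in\calP',\,f\in\calG_v}\E_{P'}[(1-\varphi)\chi_f]\Bigr\},
\]
where the test $\varphi$ is a function of $D$.

\begin{lemma}\label{lem:tournament}
If $\err_T(v)\to0$ for every $v\in(0,1]$, then R-bias is correctable at strength $\frac12$.
\end{lemma}

\begin{proof}
Fix a model, $v$ and $\delta$. Take a rational $\zeta\in(0,\min(\delta/2,v^2/96)]$ and a finite $\zeta$-net $Q_1,\ldots,Q_m$ of $\calQ$. Round each $e_t(Q_i)$ toward zero to a multiple of $\zeta$. To each pair of net points, apply a test that is within $1/T$ of $\err_T(v/2)$, with $U$ and $U'$ the two rounded residuals. The first point wins if $\varphi\le\frac12$, and the second wins otherwise. Let $\widehat Q_T$ be any net point that beats all net points farther than $3\delta/2$ from it, and $Q_1$ if there is none.

Let $Q_i$ be within $\zeta$ of $Q^*$. Its rounded residual is within $3\zeta\le v/32$ of $e_t(Q^*)$. So in each of its tests, the law of the data belongs to its own hypothesis. Let $Q_j$ be farther than $3\delta/2$ from $Q_i$, and thus farther than $\delta$ from $Q^*$. The variable $X_t$ of this pair is within $4\zeta$ of $\pm(e_t(Q_j)-e_t(Q^*))$. For $|x|\le2$ and $|y|\le2/v$, the map $x\mapsto x^2/2-(x-y)^2$ is $(6/v)$-Lipschitz. The margin in \eqref{eq:fit} therefore falls by at most $24\zeta/v\le v/2$.

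By Assumption~\ref{as:relevant}, $Q_i$ loses to $Q_j$ with probability at most $2\err_T(v/2)+o(1)$. So $Q_i$ qualifies with probability tending to one. Any two qualifying points are within $3\delta/2$ of each other, and hence $\|\widehat Q_T-Q^*\|_\infty\le2\delta$.
\end{proof}

\begin{proposition}[Amplification]\label{prop:amplify}
Fix $v\in(0,1]$, $\rho<1$ and $c\in(0,1)$. There are positive constants $\theta,v',C,T_0$, depending only on $(v,\rho,c)$, with the following property. If $T\ge T_0$ and $\err_T(v)>c$, then for every $n$ there is a $(\theta,v')$-twin of length $n$ in which both first stages $(\rho,v')$-fit the actions with probability at least $1-C(n/T+1/n)$.
\end{proposition}

Statement (d) follows. If R-bias is not correctable at strength $\frac12$, Lemma~\ref{lem:tournament} gives $v$ and $c$ with $\err_T(v)>c$ for infinitely many $T$. For each $n$, apply the proposition with such a $T\ge\max(T_0,n^2)$.

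\subsection{Proof of Proposition~\ref{prop:amplify}}

\paragraph{Constants.}
Let $\varepsilon=v/16$, $\beta=v^2/8$ and $\Gamma=20/(v\beta)$, and fix an odd integer $L\ge16/v^2$. Choose $\eta\in(0,\beta/2]$ and $q\in(0,\frac14]$ with
\begin{equation}\label{eq:etaq}
(4\eta/\beta)^2+2q\Gamma^2\le(1-\rho)/4 .
\end{equation}
Define a distribution $\pi$ on $\{0,\ldots,L\}$ by $\pi_0=\pi_L=(1-q)/2$ and $\pi_k=q/(L-1)$ otherwise. Members of $\calG_v$ take values in $[-2/v,2/v]$. Let $N$ be the number of quadruples that arise from rounding four such values down to multiples of $\eta$. Choose $\lambda\in(0,1)$ so small, and then $T_0$ so large, that
\begin{equation}\label{eq:lambda}
\frac{\ln(1/c)}{T_0}+(1-\lambda)\ln\frac1{1-\lambda}+\lambda\ln\frac N\lambda\le\frac{\varepsilon^2}2 .
\end{equation}

\paragraph{Step 1: Coupling the two hypotheses.}
Consider finite mixtures $m=\sum_i\alpha_i\chi_{f_i}P_i$ with $P_i\in\calP$ and $f_i\in\calG_v$, and similar mixtures $m'$ for $\calP'$. The sample space is countable. So the tests form a compact convex set in the product topology, and $\sum_D[\varphi m+(1-\varphi)m']$ is continuous and affine in $\varphi$ and in $(m,m')\in\ell^1\times\ell^1$. By the minimax theorem of \citet{Sion},
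\[
\err_T(v)=\sup_{m,m'}\sum_D\min\{m(D),m'(D)\}.
\]
Fix $m$ and $m'$ for which this sum, say $o$, is at least $c$.

Let $\bar P(f,D)=\sum_{i:f_i=f}\alpha_iP_i(D)$, and define $\bar P'$ similarly. These are probability laws, and $|\E_{\bar P}[U_t\mid f,\bar H_t]|\le\varepsilon$. Define a joint law by
\[
\pr(D,f,f')=\frac{\min\{m(D),m'(D)\}}{o}\cdot\frac{\chi_f(D)\bar P(f,D)}{m(D)}\cdot\frac{\chi_{f'}(D)\bar P'(f',D)}{m'(D)},
\]
read as zero if a denominator vanishes. Under this law, both $f$ and $f'$ almost surely $(\frac12,v)$-fit $X$, and
\begin{equation}\label{eq:dominate}
\pr(f,D)\le\bar P(f,D)/c,\qquad\pr(f',D)\le\bar P'(f',D)/c .
\end{equation}

\paragraph{Step 2: Marking a sparse set of periods.}
Having drawn $(D,f,f')$, we generate marks $\xi_1,\ldots,\xi_T$ in order. Let $K_t=(\bar H_t,\xi_1,\ldots,\xi_{t-1})$, and let $\nu_t$ be the conditional law of $(f,f')$ given $K_t$.

A \emph{run} for $\nu_t$ is a Markov chain $(f_k,f_k')_{k=0}^L$ started from $\nu_t$. At odd steps it keeps the first coordinate and redraws the second from its conditional law under $\nu_t$. At even steps it keeps the second and redraws the first. Each $(f_k,f_k')$ has law $\nu_t$. The \emph{type} of the run is the quadruple
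\[
\bigl(f_0(Z_t),\,f_L(Z_t),\,f_0'(Z_t),\,f_L'(Z_t)\bigr)
\]
rounded down to multiples of $\eta$.

With probability $1-\lambda$, set $\xi_t=\emptyset$. Otherwise draw a position $B_t\sim\pi$, draw a run conditioned to equal $(f,f')$ at position $B_t$, and let $\xi_t$ record $B_t$ and the type of the run. These draws use fresh randomness. Because $(f,f')$ has law $\nu_t$ given $K_t$, averaging over it undoes the conditioning. We obtain the following fact.
\begin{itemize}
\item[($*$)] Given $K_t$ and $\xi_t\ne\emptyset$, the position $B_t\sim\pi$ and the run are independent, the run is an unconditioned run for $\nu_t$, and $(f,f')=(f_{B_t},f'_{B_t})$.
\end{itemize}

The marks hardly affect validity. Let $\mu$ put mass $1-\lambda$ on $\emptyset$ and mass $\lambda\pi_k/N$ on each mark with position $k$. Given $(f,D)$ and the earlier marks, the probability of $\xi_t=\emptyset$ is $1-\lambda$, and the probability of any one mark with position $k$ is at most $\lambda\pi_k$. By \eqref{eq:dominate} and \eqref{eq:lambda}, the Kullback--Leibler divergence of the law of $(f,D,\xi)$ from $\bar P\otimes\mu^{\otimes T}$ is at most
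\[
\ln(1/c)+T\lambda\ln N\le T\varepsilon^2/2 .
\]
Under $\bar P\otimes\mu^{\otimes T}$, the mean of $U_t$ given $(f,K_t)$ is at most $\varepsilon$ in absolute value. By the chain rule, the expected divergences between the two conditional laws of $U_t$ given $(f,K_t)$ sum over $t$ to at most $T\varepsilon^2/2$. By Pinsker's inequality, the squared difference between two means on $[-1,1]$ is at most twice the divergence. The same reasoning applies to $f'$, so
\begin{equation}\label{eq:almostvalid}
\frac1T\sum_t\E\bigl(\E[U_t\mid f,K_t]\bigr)^2\le4\varepsilon^2,\qquad
\frac1T\sum_t\E\bigl(\E[U_t'\mid f',K_t]\bigr)^2\le4\varepsilon^2 .
\end{equation}

\paragraph{Step 3: Runs move both first stages.}
Draw $t$ uniformly from $\{1,\ldots,T\}$, independently of everything else, and work in the resulting $L^2$ space. Write $U,U',X,F,F'$ for $U_t,U_t',X_t,f(Z_t),f'(Z_t)$. Let $\Pi$ and $\Pi'$ be the conditional expectations given $(t,K_t,f)$ and $(t,K_t,f')$. Put $S=\Pi\Pi'\Pi$ and $M=S^{(L-1)/2}$. Then $0\le M\le\mathrm{Id}$, and $M=\Pi\Pi'\cdots\Pi$ has $L$ alternating factors.

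By \eqref{eq:almostvalid}, $\|\Pi U\|\le2\varepsilon$ and $\|\Pi'U'\|\le2\varepsilon$. Also,
\[
\|M(\mathrm{Id}-\Pi')\|^2=\|M(\mathrm{Id}-\Pi')M\|=\|S^{L-1}-S^L\|\le\max_{0\le x\le1}x^{L-1}(1-x)\le1/L .
\]
Since $MX=M\Pi U-M\Pi'U'-M(\mathrm{Id}-\Pi')U'$, we get $\|MX\|\le4\varepsilon+L^{-1/2}\le v/2$. Thus $\langle X,MX\rangle\le v$. Both $f$ and $f'$ fit almost surely, so Lemma~\ref{lem:half} gives $2\langle F,(\mathrm{Id}-M)F'\rangle\ge v$.

On functions of $(t,K_t,f,f')$, the operator $M$ is the transition operator from the start of a run to its end. For an unconditioned run for $\nu_t$, let $\Delta=f_L(Z_t)-f_0(Z_t)$ and $\Delta'=f_L'(Z_t)-f_0'(Z_t)$. Stationarity and self-adjointness give
\[
\E[\Delta\Delta']=2\langle F,(\mathrm{Id}-M)F'\rangle\ge v .
\]
As $|\Delta|,|\Delta'|\le4/v$, the event $\min(|\Delta|,|\Delta'|)\le\beta$ contributes at most $v/2$ to this expectation. Its complement therefore has probability at least $v^3/32$. Hence some type $(a_0,a_1,a_0',a_1')$ with
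\[
|a_1-a_0|\ge\beta/2\quad\text{and}\quad|a_1'-a_0'|\ge\beta/2
\]
has probability at least $v^3/(32N)$.

Call a period \emph{selected} if its mark has this type, and let $p=\lambda v^3/(32N)$. By ($*$), the expected number of selected periods is at least $pT$. So with probability at least $p/2$, there are at least $pT/2$ of them.

\paragraph{Step 4: Constructing the twin.}
Let $J=\lfloor pT/(2n)\rfloor$. If $J=0$, the claimed bound is vacuous for $C\ge2/p$, and data with $A=R=0$ suffice. Otherwise, let $E_j$ be the event that at least $jn$ periods are selected. These events are nested and $\pr(E_J)\ge p/2$. So for some $j<J$,
\begin{equation}\label{eq:enough}
\pr(E_{j+1}\mid E_j)\ge(p/2)^{1/J}\ge1-\frac{4\ln(2/p)}{p}\cdot\frac nT .
\end{equation}
Condition on $E_j$. For $i=1,\ldots,n$, let $t_i$ be the $(jn+i)$th selected period, if it exists.

For $k\in\{0,\ldots,L\}$, define
\[
x(k)=\ind\{k=L\}-\ind\{k=0\},\qquad u(k)=(-1)^{k+1}\frac{\pi_0}{\pi_k},\qquad u'(k)=x(k)-u(k).
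\]
Then $u'(0)=u'(L)=0$, and $u'=-u$ elsewhere. Let $\theta=q/L$. The $i$th observation of the new data is
\[
\widetilde Z_i=Z_{t_i},\qquad A_i=x(B_{t_i}),\qquad R_i=\theta\bigl(u'(B_{t_i})-u(B_{t_i})\bigr).
\]
If $t_i$ does not exist, take a fixed $\widetilde Z_i$ and $A_i=R_i=0$. The choice of $\theta$ gives $|R_i|\le1$. When $t_i$ exists,
\[
R_i-\theta A_i=-2\theta\,u(B_{t_i}),\qquad R_i+\theta A_i=2\theta\,u'(B_{t_i}).
\]

\paragraph{Step 5: Validity.}
Let $\psi$ be a bounded function. By ($*$),
\[
\E\bigl[\psi(f,K_t)\,u(B_t)\ind\{t\text{ selected}\}\bigr]
=\lambda\pi_0\,\E\Bigl[\ind\{\text{the run has the chosen type}\}\sum_{k=0}^L(-1)^{k+1}\psi(f_k,K_t)\Bigr],
\]
where the run on the right is unconditioned. The sum vanishes, because $f_0=f_1$, $f_2=f_3,\ldots,f_{L-1}=f_L$. The same expectation with $f'$ and $u'$ vanishes, because $f_1'=f_2',\ldots,f_{L-2}'=f_{L-1}'$.

Now $t_i=t$ holds when $t$ is selected and exactly $jn+i-1$ earlier periods are selected. The latter event is determined by $K_t$ and implies $E_j$. On $\{t_i=t\}$, the new history up to and including $\widetilde Z_i$ is a function of $K_t$. Summing over $t$ shows that, given $E_j$, the residual $R_i-\theta A_i$ is orthogonal to every bounded function of $f$ and that history. So Assumption~\ref{as:valid} holds exactly with coefficient $\theta$ given $f$. In the same way, it holds with $-\theta$ given $f'$.

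\paragraph{Step 6: Fit.}
Put
\[
h=\frac{2f-a_0-a_1}{a_1-a_0},\qquad h'=\frac{2f'-a_0'-a_1'}{a_1'-a_0'} .
\]
Conditioning on $h$ or $h'$ is the same as conditioning on $f$ or $f'$. Both functions belong to $\calG_{1/\Gamma}$ and are bounded by $\Gamma$. If $B_{t_i}\in\{0,L\}$, then $(f,f')$ is the corresponding end of the run. In that case $h(\widetilde Z_i)$ and $h'(\widetilde Z_i)$ are within $4\eta/\beta$ of $A_i=\pm1$. At all other positions $A_i=0$.

By ($*$), each existing $B_{t_i}$ has law $\pi$ given $E_j$ and the earlier positions. The positions can therefore be extended to $n$ independent draws from $\pi$. By Chebyshev's inequality, the fraction of these draws outside $\{0,L\}$ exceeds $2q$ with probability at most $1/(nq)$.

Suppose that this fraction is at most $2q$ and that $E_{j+1}$ occurs. Then the mean of $A_i^2$ is at least $\frac12$. By \eqref{eq:etaq}, the mean squared residuals of $h$ and $h'$ are at most $(1-\rho)/4$. So both $(\rho,v')$-fit the actions, with $v'=\min\{(1-\rho)/4,\,1/\Gamma\}$. Together with \eqref{eq:enough}, this proves the proposition.\qed

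\section{Proofs of the Remaining Results}

\subsection{Proof of Theorem~\ref{thm:inference}}

Part (i) follows from \eqref{eq:cover} and \eqref{eq:separate}.

For (ii), at the true coefficient both sums defining $\mathcal I_T$ are martingales with increments bounded by two, so Azuma's inequality gives the coverage. By \eqref{eq:regret}, one of the two instruments satisfies $|\sum_tw_t^\pm A_t|\ge\kappa-\Rad_T$, which bounds the length.

For (iii), let the $A_t$ be independent fair signs and let $R_t=0$. Generate $Z_t$ from the earlier actions along a tree whose value is within one of $\Rad_T$. For each sequence of actions, choose $g$ so that $Y=\sum_tg(Z_t)A_t$ is within one of its supremum over $\calG$. Given $g$, the coefficient zero is valid. Let $V=\sum_tw_t^+A_t$, so that $\E V=0$ and $\E|V|\le\sqrt T$. By \eqref{eq:regret}, the variable $\Rad_T+V-Y$ is nonnegative, and its mean is at most two. Hence $\E(\Rad_T-Y)_+\le3\sqrt T$, and Markov's inequality gives the stated bound.

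Without conditioning on $g$, we have $\E[R_t-\theta A_t\mid H_t]=0$ for every $\theta$. The mixture is thus itself an environment for every coefficient. A robust set must contain each of them with probability at least $1-\alpha$.

For (iv), keep the same actions and rewards. Generate $Z_t$ by a single search driven by the bits $(1+A_t)/2$, using Lemma~\ref{lem:ladder} with $\eta=1/T$. If the search ends at $g$, then $f=(2g-a_0-a_1)/(a_1-a_0)$ satisfies $|f(Z_t)-A_t|\le2\eta/\beta$ for all $t$. For large $T$ it fits with $v=\min(\beta,1-\rho)/2$, and the preceding paragraph applies.\qed

\subsection{Proof of Theorem~\ref{thm:screen}}

We first show that the true pair $(\theta,f)$ passes with probability at least $1-\alpha$. We use Theorem~1 of \citet{AYPS}. It states that if $y_t$ is a conditionally $\sigma$-sub-Gaussian martingale difference, $x_t$ is a predictable vector, and $V=\mathrm{Id}+\sum_tx_tx_t^\intercal$, then with probability at least $1-\alpha'$,
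\[
\Bigl\|\sum_tx_ty_t\Bigr\|_{V^{-1}}^2\le\sigma^2\bigl(\ln\det V+2\ln(1/\alpha')\bigr).
\]
Fix $I$, and number the cells of $(I,f)$ in order of appearance. The cell of period $t$ is determined by $Z_1,\ldots,Z_t$. Let $x_t\in\mathbb R^{12k}$ indicate this cell, with $x_t=0$ if its number exceeds $12k$. Take $y_t=R_t-\theta A_t$, $\sigma=2$ and $\alpha'=\alpha(T+1)^{-2k}$. Since $1/|C|\le2/(1+|C|)$, on this event the statistic is at most
\[
8\bigl(12k\ln(T+1)+2\ln(1/\alpha')\bigr)=\Lambda
\]
whenever there are at most $12k$ cells. A union bound over the at most $(T+1)^{2k}$ sets $I$ proves the claim.

Suppose now that $(\theta,f)$ passes and that $f$ $(\frac12,v)$-fits the actions. Then $\widehat f$ does too. The common refinement of the two partitions has at most $2k-1$ intervals, which we call joint pieces. Let $I$ consist of the first period in which each joint piece is visited.

In period $t$, the joint piece containing $Z_t$ contains exactly one point $Z_s$ with $s\in I$ and $s\le t$. Joint pieces are intervals, so this point is an end of the bracket of $t$. Hence the periods with a given bracket meet at most two joint pieces. Each element of $I$ creates at most three new brackets, so there are at most $6k$ brackets. Both $(I,f)$ and $(I,\widehat f)$ therefore have at most $12k$ cells.

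Group the periods by bracket. If a group meets two pieces of $f$ and also two pieces of $\widehat f$, split it into its two joint pieces. Each resulting group is a union of cells of $(I,f)$, and also a union of cells of $(I,\widehat f)$. On each group, at least one of $f$ and $\widehat f$ is constant.

Give $\mathbb R^T$ the inner product $T^{-1}\sum_tx_ty_t$, and let $M$ be the projection onto vectors that are constant on groups. The vectors of fitted values $F$ and $\widehat F$ satisfy $\langle F,(\mathrm{Id}-M)\widehat F\rangle=0$. Lemma~\ref{lem:half} then gives $\|MA\|^2\ge2v$. Both pairs pass, so
\[
|\widehat\theta-\theta|\sqrt{2v}\le\|M(R-\theta A)\|+\|M(R-\widehat\theta A)\|\le2\sqrt{\Lambda/T}.
\]
This is the stated bound.\qed

\subsection{Proof of Corollary~\ref{cor:examples}}

For (i), an $\eta$-net of size $m$ gives $\Rad_T\le\eta T+\sqrt{2T\ln m}$, so $\calG$ is online learnable.

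For (iii), use the example of Section~\ref{sec:example} with $p<1-\rho$. For each $T$ it involves finitely many points, so its cutoffs can be replaced by members of $\calG$ that agree with them there to within $1/T$. This gives twins at every strength $\rho<1$.

For (ii), the first coordinate of that example is a tree showing $\Rad_T\ge T/2$. Hence $\rho^*\ne0$. Suppose that $\rho^*=1$, so that there are twins at strength $\frac12$ with some fixed $\theta$ and $v$. Members of $\calG_v$ have total variation at most some constant $V$. Cutting the line where the accumulated variation crosses multiples of $\eta$ approximates each of them to within $\eta$ by a step function with at most $V/\eta+1$ pieces. For a small fixed $\eta$, the approximations of $f$ and $f'$ still $(\frac12,v/2)$-fit. Apply Theorem~\ref{thm:screen} with $\alpha=1/T$, conditionally on $f$ and then conditionally on $f'$. It shows that $\widehat\theta$ converges in probability to both $\theta$ and $-\theta$, which is impossible. By Theorem~\ref{thm:law}, $\rho^*=\frac12$.\qed

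\end{document}
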